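# A Short Proof of the Consistency of ψ-Learning for High-Dimensional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

The ψ-learning algorithm of Liang, Song, and Qiu (2015) recovers a Gaussian graphical model by screening correlations and then testing one partial correlation for each pair of variables. Their main theorem says that the recovery is consistent even when the dimension grows exponentially in a power of the sample size. In this article, we prove that theorem from a chi-squared tail bound and a single union bound. The key observation is that, with high probability, the conditioning sets chosen by the algorithm coincide with nonrandom sets. The proof keeps the original thresholds and ranges of exponents, and does not need correlations to be bounded away from one. The original argument presupposes a bound on the size of the conditioning sets. We make this convention explicit, give conditions under which it is unnecessary, and show that the theorem is false if it is simply omitted.

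KEY WORDS: Adjacency faithfulness; Correlation screening; Graph recovery; Partial correlation coefficient; Selection bias.

## 1. INTRODUCTION

A Gaussian graphical model (GGM) records which pairs of variables remain dependent when all the others are held fixed. Let $\boldsymbol X=(X^{(1)},\ldots,X^{(p)})\sim N_p(\boldsymbol\mu,\Sigma)$, and write $C=\Sigma^{-1}$ and $\boldsymbol V=\{1,\ldots,p\}$. Vertices $i$ and $j$ are joined when
$$
\rho_{ij|\boldsymbol V\setminus\{i,j\}}=-C_{ij}/\sqrt{C_{ii}C_{jj}} \tag{1}
$$
is nonzero. If $p$ exceeds the sample size $n$, the sample version of (1) is undefined. Liang, Song, and Qiu (2015), hereafter LSQ, proposed conditioning instead on a small set $S_{ij}$ found by correlation screening. Their Theorem 2 asserts that the resulting ψ-learning algorithm returns the true graph with probability tending to one.

The relevant earlier work is of three kinds. The first concerns screening. Luo, Song, and Witten (2014) showed that thresholding correlations retains the true edges and leaves small neighborhoods. Lemmas 1 and 2 of LSQ are adapted from their results.

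The second concerns tail bounds. Kalisch and Bühlmann (2007) bounded the error of a sample partial correlation using Hotelling's (1953) analysis of the exact density and a reduction of Fisher (1924). These bounds underlie Lemmas 3 and 5 of LSQ. Wang et al. (2024, Lemma C.1) obtained a bound of the same kind from the concentration of sample variances and covariances.

The third concerns tests with reduced conditioning sets. Drton and Perlman (2007) studied them when a supergraph is known in advance. Lyu, Kolar, and Aragam (2026) analyzed such tests after a different screening step. They assume polynomial dimension and a bounded condition number, so their result does not cover the present one.

The only proof of the LSQ theorem that we know is the original. It passes through six lemmas, and the proof of the last is omitted. That last step needs care, because the tail bounds hold for a fixed conditioning set, whereas $S_{ij}$ depends on the data. A union bound over all sets of size $q$ would cost a factor of order $p^q$, which the assumptions do not allow.

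Our proof rests on the following observation. Screening recovers the correlation graph exactly, as LSQ show in their Lemma 4. They use this to conclude that no edge is lost, but it also determines the sets $S_{ij}$. It is therefore enough to control two statistics per pair, both with nonrandom conditioning sets. One elementary lemma does this. The sure screening theorems, the exact density, the auxiliary screening networks, and the conditioning on a screening event all become unnecessary.

Section 2 fixes notation. Section 3 contains the whole proof. Section 4, which the proof does not use, examines the bound on the size of $S_{ij}$. Section 5 concludes.

## 2. GRAPHS AND PARTIAL CORRELATIONS

Let $\boldsymbol G=(\boldsymbol V,\boldsymbol E)$ be the graph defined by (1), and let $b(i)=\{k\ne i:C_{ik}\ne0\}$ be the set of neighbors of $i$. For $S\subseteq\boldsymbol V\setminus\{i,j\}$, let $\rho_{ij|S}$ be the correlation of $X^{(i)}$ and $X^{(j)}$ given $X_S$. Its estimate $\hat\rho_{ij|S}$ from $n$ iid observations is the cosine of the angle between the residual vectors obtained by regressing the two variables on $X_S$ and an intercept. When $S=\emptyset$ we write $r_{ij}$ and $\hat r_{ij}$.

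A nonsingular Gaussian distribution has the *Markov property* with respect to $\boldsymbol G$: two sets of variables separated by $S$ are independent given $X_S$ (Lauritzen 1996).

*Definition 1.* (Adjacency faithfulness) The distribution is adjacency faithful if $\rho_{ij|S}\neq0$ for every edge $\{i,j\}$ and every $S\subseteq\boldsymbol V\setminus\{i,j\}$.

With $S=\emptyset$, this gives
$$
b(i)\subseteq\mathcal E_i:=\{k\ne i:r_{ik}\ne0\}. \tag{2}
$$

## 3. A SHORT PROOF OF CONSISTENCY

We begin with a population identity, then recall the algorithm, and then prove the theorem.

### 3.1 The Equivalence of Partial Correlation Coefficients

The first assertion below contains Theorem 1 of LSQ. The second, an inequality of the type studied by Chaudhuri (2014), is needed only in Section 4.

*Theorem 1.* Let $S\subseteq\boldsymbol V\setminus\{i,j\}$ contain $b(i)\setminus\{j\}$ or $b(j)\setminus\{i\}$. Then $\rho_{ij|S}\ne0$ if and only if $\{i,j\}\in\boldsymbol E$. Moreover, $|\rho_{ij|S}|\ge|\rho_{ij|\boldsymbol V\setminus\{i,j\}}|$.

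*Proof.* By symmetry, suppose $S\supseteq b(i)\setminus\{j\}$. Regression on all the other variables gives $X^{(i)}=\alpha+\sum_{k\ne i}\beta_kX^{(k)}+e$, where $\beta_k=-C_{ik}/C_{ii}$ and $e$ is independent of the regressors. Given $X_S$, the right side is a constant plus $\beta_jX^{(j)}+e$. Hence
$$
\rho_{ij|S}=\beta_j\left\{\beta_j^2+\frac{\operatorname{var}(e)}{\operatorname{var}(X^{(j)}\mid X_S)}\right\}^{-1/2}.
$$
This vanishes exactly when $C_{ij}=0$, and its modulus cannot increase when $S$ is enlarged. □

### 3.2 The ψ-Learning Algorithm

The LSQ theorem concerns the following thresholded form of the algorithm; see their Equation (26) and Lemmas 4 and 6. It has thresholds $\eta_n$ and $\zeta_n$, and a cap $m_n=\lfloor n/(\xi_n\log n)\rfloor$. The tuning constant $\xi_n$ is bounded away from zero and infinity, with default value 1.

*Algorithm 1.* (ψ-Learning)

(a) For each $i$, form $\{k\ne i:|\hat r_{ik}|>\eta_n\}$. If this set has more than $m_n$ elements, keep the $m_n$ with the largest $|\hat r_{ik}|$. Call the result $\hat{\mathcal E}_i$.

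(b) For $i<j$, let the *separator* $S_{ij}$ be the smaller of $\hat{\mathcal E}_i\setminus\{j\}$ and $\hat{\mathcal E}_j\setminus\{i\}$, taking the first in case of a tie. Put $\psi_{ij}=\rho_{ij|S_{ij}}$ and $\hat\psi_{ij}=\hat\rho_{ij|S_{ij}}$.

(c) Return $\hat{\boldsymbol E}=\{\{i,j\}:|\hat\psi_{ij}|>\zeta_n\}$.

Any other tie rule that depends only on $i$ and $j$ would serve equally well.

### 3.3 Consistency of the Algorithm

The distribution and $p=p_n$ may vary with $n$. We keep the labels and constants of LSQ.

(A$_1$) The distribution is nonsingular Gaussian and adjacency faithful.

(A$_2$) $p_n=O(\exp(n^\delta))$, where $0\le\delta<1$.

(A$_3$) Every nonzero $r_{ij}$ has $|r_{ij}|\ge c_0n^{-\kappa}$, where $c_0>0$ and $0<\kappa<(1-\delta)/2$.

By (2), we may fix $c_1>0$ and $0<\kappa'\le\kappa$ such that $|r_{ij}|\ge c_1n^{-\kappa'}$ on every edge.

(A$_4$) $\lambda_{\max}(\Sigma)\le c_4n^\tau$, where $c_4>0$ and $0\le\tau<1-2\kappa'$.

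(A$_5$) Every nonzero $\psi_{ij}$ with $|S_{ij}|\le q_n$ has $|\psi_{ij}|\ge c_6n^{-d}$, where $q_n=O(n^{2\kappa'+\tau})$, $c_6>0$, and $0<d<(1-\delta)/2$.

LSQ also bound $|r_{ij}|$ and $\psi_{ij}$ away from one. We do not need this.

In LSQ, $q_n$ serves as the bound on the size of the separators. Their Lemmas 5 and 6 apply (A$_5$) to every pair, and their Section 7 takes the matrices inverted in step (b) to have size $O(n^{2\kappa'+\tau})$. We adopt the same convention, in the weak form
$$
P\Big[\max_{i<j}|S_{ij}|>q_n\Big]\to0. \tag{3}
$$
Section 4 shows that the theorem is false without a convention of this kind.

Our one lemma is known in substance (Kalisch and Bühlmann 2007; Wang et al. 2024). We prove it by polarization, a device familiar from covariance estimation (e.g., Bickel and Levina 2008). We use the standard bound
$$
P[|\chi^2_\nu/\nu-1|\ge\epsilon]\le2e^{-\nu\epsilon^2/8},\qquad0<\epsilon\le1. \tag{4}
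$$
This is Markov's inequality at $s=\pm\epsilon/4$, since $\log Ee^{s(\chi^2_\nu-\nu)}=\nu\sum_{k\ge2}(2s)^k/(2k)\le2\nu s^2$ for $|s|\le1/4$.

*Lemma 1.* Let $S\subseteq\boldsymbol V\setminus\{i,j\}$ be nonrandom, with $\nu=n-1-|S|\ge1$. For $0<t\le2$,
$$
P[|\hat\rho_{ij|S}-\rho_{ij|S}|\ge t]\le8e^{-\nu t^2/32}.
$$

*Proof.* Drop the subscripts, and scale $X^{(i)}$ and $X^{(j)}$ to have variance one given $X_S$. Let $u$ and $v$ be their residual vectors. Given the observations of $X_S$, each of $u$, $v$, $u+v$, and $u-v$ is a rank-$\nu$ orthogonal projection of a vector of iid centered normal errors. Their squared lengths are therefore distributed as $\chi^2_\nu$ times $1$, $1$, $2+2\rho$, and $2-2\rho$.

By (4), outside an event of probability $8e^{-\nu t^2/32}$, all four differ from their means by a relative error less than $t/2$. Since $4u^Tv=\|u+v\|^2-\|u-v\|^2$, we then have $|u^Tv/\nu-\rho|<t/2$. We also have $|\hat\rho-u^Tv/\nu|=|\hat\rho|\cdot\big|1-\|u\|\|v\|/\nu\big|<t/2$. Adding the two bounds proves the lemma. □

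*Theorem 2.* Assume (A$_1$)–(A$_5$), and let $\eta_n=\frac12c_0n^{-\kappa}$ and $\zeta_n=\frac12c_6n^{-d}$. For all large $n$,
$$
P[\hat{\boldsymbol E}\ne\boldsymbol E]\le P\Big[\max_{i<j}|S_{ij}|>q_n\Big]+\epsilon_n,\qquad
\epsilon_n=4p_n^2\big(e^{-n\eta_n^2/64}+e^{-n\zeta_n^2/64}\big)\to0.
$$
Thus, with $q_n$ as in (3), $P[\hat{\boldsymbol E}=\boldsymbol E]\to1$, which is Theorem 2 of LSQ.

*Proof.* Since $2\kappa'+\tau<1$, we have $q_n+2\le m_n\le n/2$ for large $n$. Let $S^\circ_{ij}$ be the set that the rule in step (b) selects from $\mathcal E_i\setminus\{j\}$ and $\mathcal E_j\setminus\{i\}$. This set is nonrandom, and by (2), Theorem 1 applies to it.

Let $\mathcal A$ be the event that, for all $i<j$,
$$
|\hat r_{ij}-r_{ij}|<\eta_n,\qquad\text{and}\qquad|\hat\rho_{ij|S^\circ_{ij}}-\rho_{ij|S^\circ_{ij}}|<\zeta_n\ \text{ if }|S^\circ_{ij}|<m_n.
$$
Lemma 1, with $\nu\ge n/2$, and a union bound give $P[\mathcal A^c]\le\epsilon_n$. This tends to zero because $\delta<1-2\kappa$ and $\delta<1-2d$.

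Suppose $\mathcal A$ occurs. By (A$_3$), the set formed in step (a) is exactly $\mathcal E_i$ before truncation. A candidate in step (b) that is changed by truncation has at least $m_n-1$ elements both before and after the change. Therefore
$$
|S_{ij}|<m_n-1\quad\Longrightarrow\quad S_{ij}=S^\circ_{ij}\ \text{ and }\ |\hat\psi_{ij}-\psi_{ij}|<\zeta_n. \tag{5}
$$
Take any pair with $|S_{ij}|\le q_n$. If it is not an edge, Theorem 1 gives $\psi_{ij}=0$, so $|\hat\psi_{ij}|<\zeta_n$. If it is an edge, Theorem 1 and (A$_5$) give $|\psi_{ij}|\ge2\zeta_n$, so $|\hat\psi_{ij}|>\zeta_n$. Every such pair is thus classified correctly. □

## 4. THE SIZE OF THE SEPARATORS

The order of $q_n$ comes from Lemma 2 of LSQ, which concerns screening at a threshold of order $n^{-\kappa'}$. Their theorem screens at the threshold $\eta_n$, of order $n^{-\kappa}$. When $\kappa'<\kappa$, that lemma therefore does not imply (3). Here we give cases in which (3) can be derived or avoided, and then show that it cannot be dropped in general.

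### 4.1 Cases That Need No Convention

Suppose the variables have unit variance, as in Luo, Song, and Witten (2014). Some normalization is needed here, since otherwise (A$_4$) can always be met by rescaling. Then $\sum_kr_{ik}^2=(\Sigma^2)_{ii}\le\lambda_{\max}(\Sigma)$, so
$$
|b(i)|\le c_4c_1^{-2}n^{2\kappa'+\tau},\qquad|\mathcal E_i|\le c_4c_0^{-2}n^{2\kappa+\tau}. \tag{6}
$$
On $\mathcal A$ we have $|S_{ij}|\le|\mathcal E_i|$. Thus, if $\kappa'=\kappa$, (3) holds automatically with $q_n=c_4c_0^{-2}n^{2\kappa+\tau}$.

One may also read (A$_5$) as a condition on all small conditioning sets:

(A$_5'$) Every nonzero $\rho_{ij|S}$ with $|S|\le2c_4c_1^{-2}n^{2\kappa'+\tau}$ has $|\rho_{ij|S}|\ge c_6n^{-d}$, with $c_6$ and $d$ as in (A$_5$).

Under this reading, the separators need only stay below the cap.

*Proposition 1.* Assume unit variances, (A$_1$)–(A$_4$), and (A$_5'$). For all large $n$,
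$$
P[\hat{\boldsymbol E}\ne\boldsymbol E]\le P\Big[\max_{i<j}|S_{ij}|\ge m_n-1\Big]+\epsilon_n.
$$
The first term can be deleted if $2\kappa+\tau<1$. It can also be deleted if the components of $\boldsymbol G$ have size $O(n^{\gamma})$ for some $\gamma<1$, which is the setting described in Section 8 of LSQ.

*Proof.* For an edge $\{i,j\}$, let $U=(b(i)\cup b(j))\setminus\{i,j\}$. The Markov property gives $\rho_{ij|U}=\rho_{ij|\boldsymbol V\setminus\{i,j\}}$, and by (6), (A$_5'$) applies to $U$. Theorem 1 then gives $|\rho_{ij|S^\circ_{ij}}|\ge2\zeta_n$, whatever the size of $S^\circ_{ij}$. For a nonedge, $\rho_{ij|S^\circ_{ij}}=0$. The inequality follows from (5). In the two special cases, $\max_i|\mathcal E_i|<m_n-1$ for large $n$, so on $\mathcal A$, (5) covers every pair. □

### 4.2 An Example of Inconsistency

When the cap binds, step (a) may have to choose among variables with equal population correlations. It picks those whose noise happens to align with $X^{(i)}$, and conditioning on them can bias $\hat\psi_{ij}$. In the next statement, $\theta=1$ gives the default cap, and $\theta=1/4$ gives a smaller cap that is still $O(n/\log n)$.

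*Proposition 2.* Let $\theta\in\{1,1/4\}$, and run Algorithm 1 with $m_n=\lfloor n^\theta/\log n\rfloor$ and the thresholds of Theorem 2. There are unit-variance models satisfying (A$_1$)–(A$_5$) for which $P[\hat{\boldsymbol E}=\boldsymbol E]\to0$. They have the following further properties.

(i) All correlations and partial correlations tend uniformly to zero.

(ii) The lower bound in (A$_5$) holds for all conditioning sets of size at most $q_n$. Here $q_n=n^{2\kappa'}$ if $\theta=1$, and $q_n$ is arbitrary if $\theta=1/4$.

(iii) With probability tending to one, $\psi_{ij}=0$ on every nonedge and $|\psi_{ij}|\ge c_6n^{-d}$ on every edge, whatever the size of $S_{ij}$.

The proof is in Appendix A. By (iii), the failure is not caused by weak signals or by lost neighbors.

## 5. CONCLUSION

The consistency of ψ-learning follows from one tail bound, applied to two statistics per pair whose conditioning sets are fixed in advance. The argument accounts for the use of the same data in screening and testing, gives an explicit error bound, and removes two upper-bound assumptions.

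We have proved the theorem with $q_n$ in the role that LSQ give it, as a bound on the separators. If that role is ignored, the printed hypotheses do not suffice, by Proposition 2. One variant is left undecided by Propositions 1 and 2: we do not know whether (A$_5'$), with unit variances and a cap of exact order $n/\log n$, makes (3) unnecessary when $2\kappa+\tau\ge1$.

## APPENDIX A: PROOF OF PROPOSITION 2

### A.1 The Model

Take $n$ large, and put $m=m_n$, $a=n^{-\theta/10}$, $K=\lfloor a^{-3/2}\rfloor$, and $\Delta=n^{\theta/2}$. Build a tree on $\{1,2,3\}\cup F\cup L$, where $|F|=m-K-2$ and $|L|=2K$, as follows.

- The root is 3. Its children are 1, 2, and $\lceil\sqrt m\rceil$ vertices of $F$.
- The rest of $F$ is shared evenly, as children, among those $\lceil\sqrt m\rceil$ vertices.
- The vertices of $L$ are the children of 2.

The diameter is 4, and all degrees are at most $\Delta$. Let the root variable be standard normal. Let each child be $r$ times its parent plus independent $N(0,1-r^2)$ noise, where $r=a/2$ on the edge $\{2,3\}$ and $r=a$ elsewhere. Choose
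$$
\kappa'=\theta/10,\quad\kappa=2\theta/5,\quad\tau=3\theta/5,\quad\delta=0.01,\quad d=0.49,\quad c_0=c_1=\tfrac12,\quad c_6=1.
$$

Since $p_n\le n$, (A$_2$) holds. Correlations multiply along paths, so all are at least $a^4/2$, which is (A$_3$). The adjacency matrix $A$ is the sum of those of two star forests, so $\|A\|\le2\sqrt\Delta$. Entrywise, $0\le\Sigma\le\sum_{s=0}^4(aA)^s$. Hence $\lambda_{\max}(\Sigma)=O(a^4\Delta^2)=O(n^\tau)$, which is (A$_4$).

Consider an edge $\{k,l\}$ with correlation $r$. The precision matrix of $(X^{(k)},X^{(l)})$ has diagonal entries $1/(1-r^2)$ and off-diagonal entries $-r/(1-r^2)$. The branches hanging from $k$ and $l$ are independent given this pair. When we condition on $X_S$, each branch that meets $S$ therefore adds a nonnegative amount to one diagonal entry. The amount is largest when $S$ contains the first vertex of the branch, and is then at most $a^2/(1-a^2)\le2a^2$. Thus
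$$
\frac{a/2}{1+2a^2\min(|S|,\Delta)}\le\rho_{kl|S}\le a. \tag{A.1}
$$
This proves (A$_1$). The left side is always at least $a^4/6$, and it is at least $a/6$ if $|S|\le a^{-2}=n^{2\kappa'}$.

For an arbitrary pair, $\rho_{kl|S}$ is zero if $S$ meets the path between them. Otherwise, by the Markov property, it is the product of at most four terms of the form (A.1). This gives (i). It also gives (ii), because a nonzero product is at least $(a/6)^4$ when $|S|\le n^{2\kappa'}$, and at least $(a^4/6)^4$ in general. These bounds equal $6^{-4}n^{-0.4}$ for $\theta=1$ and $\theta=1/4$, respectively.

### A.2 The Selected Separator

By Lemma 1, with probability tending to one every sample correlation is within $\eta_n=a^4/4$ of its population value. On this event all of them exceed $\eta_n$. Neighbors have correlation at least $a/2$, and other pairs at most $a^2$, so truncation discards no neighbor. Theorem 1 and (A.1) now give (iii).

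We have $r_{1k}=a^3/2$ for $k\in L$, and $r_{1k}\ge a^3$ for the other $m-K$ vertices. Hence $\hat{\mathcal E}_1=\{2,3\}\cup F\cup T$, where $T$ consists of the $K$ vertices of $L$ with the largest $\hat r_{1k}$.

Vertex 2 discards $K$ vertices. It keeps vertex 1, because $r_{21}=a^2/2$ while more than $K$ vertices of $F$ have $r_{2k}=a^3/2$. The two candidates in step (b) thus tie, and
$$
S_{12}=\{3\}\cup F\cup T.
$$
(For the opposite tie rule, exchange the labels 1 and 2.) It remains to show that the nonedge $\{1,2\}$ is declared an edge.

### A.3 The Selection Bias

After the means are removed by an orthogonal transformation, the data columns are vectors $x_k\in\mathbb R^N$, where $N=n-1$. They obey the recursion of Section A.1, with independent standardized noise vectors $e_k\sim N(0,I_N)$.

Let $\Pi$ project onto the orthogonal complement of the columns indexed by $\{3\}\cup F$. It has rank $\nu\sim n$, and is independent of $e_1$, $e_2$, and $(e_k)_{k\in L}$. For $k\in L$, put
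$$
w=\frac{\Pi e_1}{\|\Pi e_1\|},\qquad z=\Pi e_2,\qquad y_k=\bar az+\Pi e_k,\qquad h_k=w^Te_k,
$$
where $\bar a=a\{(1-a^2/4)/(1-a^2)\}^{1/2}\sim a$. Then $w$, $z$, and $y_k$ are positive multiples of $\Pi x_1$, $\Pi x_2$, and $\Pi x_k$. The $h_k$ are iid $N(0,1)$, and $w^Tz\sim N(0,1)$.

Let $Y$ have columns $(y_k)_{k\in T}$, and let $H=Y(Y^TY)^{-1}Y^T$. On the event of Section A.2, $\hat\psi_{12}$ is the cosine of the angle between $(I-H)w$ and $(I-H)z$. Therefore
$$
|\hat\psi_{12}|\ge|w^Tz-w^THz|/\|z\|. \tag{A.2}
$$

We first show that selection makes $\sum_{k\in T}h_k$ large. With $w_0=x_1/\|x_1\|$,
$$
\sqrt N\,\hat r_{1k}=\frac{\sqrt N}{\|x_k\|}\Big(a\,w_0^Tx_2+\sqrt{1-a^2}\,w_0^Te_k\Big),\qquad k\in L.
$$
By (4), the first factor is $1+O_P(\sqrt{\log n/n})$ uniformly in $k$. Also, $a\,w_0^Tx_2=O_P(a\sqrt n)$ and $a\sqrt{\log n}\to0$. The pair $(w_0,w)$ is independent of $(e_k)_{k\in L}$, and $\|w_0-w\|=o_P(1)$ because $a\to0$ and $\nu/N\to1$. It follows that
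$$
\sqrt N\,\hat r_{1k}=a\,w_0^Tx_2+h_k+R_k,\qquad\sum_{k\in L}|R_k|=o_P(K).
$$
Split $L$ into $K$ fixed pairs, and let $T'$ contain the member of each pair with the larger $h_k$. The maximum of two independent standard normals has mean $\pi^{-1/2}$. Since $\sum_T\hat r_{1k}\ge\sum_{T'}\hat r_{1k}$, the law of large numbers gives
$$
\sum_{k\in T}h_k\ge\{\pi^{-1/2}-o_P(1)\}K. \tag{A.3}
$$

We next evaluate $w^THz$. For $k,l\in L$, the variables $y_k^Ty_l/\nu$ and $y_k^Tz/\nu$ have means $1_{\{k=l\}}+\bar a^2$ and $\bar a$, and variances $O(1/n)$. Moreover, $y_k^Tw=h_k+\bar a\,w^Tz$. Summing squared errors over all of $L$ gives bounds that hold however $T$ was chosen:
$$
\begin{aligned}
\|Y^TY/\nu-I\|&=O_P(Ka^2+K/\sqrt n)=o_P(1),\\
\|Y^Tz/\nu-\bar a\mathbf 1\|&=O_P(\sqrt{K/n})=o_P(a\sqrt K),\\
\|Y^Tw-h_T\|&=o_P(\sqrt K),\qquad\|h_T\|=O_P(\sqrt K),
\end{aligned}
$$
where $h_T=(h_k)_{k\in T}$. Hence $w^THz=\bar a\sum_{k\in T}h_k+o_P(aK)$.

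Finally, $aK\sim n^{\theta/20}\to\infty$, and $\|z\|/\sqrt n\to1$ in probability. By (A.2) and (A.3),
$$
|\hat\psi_{12}|\ge\{\pi^{-1/2}-o_P(1)\}\,n^{\theta/20-1/2}.
$$
The exponent is at least $-0.4875$, whereas $\zeta_n=n^{-0.49}/2$. So $\{1,2\}\in\hat{\boldsymbol E}$ with probability tending to one. □
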